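\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\tsum}{{\textstyle\sum}}

\title{Randomized and deterministic block complexity of\\
generalized monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many block evaluations of the operator
are needed to solve a generalized strongly monotone variational inequality. Suppose
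that there are $b$ high-dimensional blocks with condition numbers
$\kappa_1\ge\dots\ge\kappa_b\ge4$, and let $\kappa=(\sum_i\kappa_i^2)^{1/2}$. We first
show that the randomized complexity per digit of accuracy is
$(\sum_i\kappa_i^{2/3})^{3/2}$. For identical blocks and no constraints it is
$b\min\{\kappa,n\}$ in every dimension $n$, including the case of scalar blocks. Thus
block evaluations then save at most logarithmic factors over full ones. We then show
that the deterministic complexity is $\min_k\{k\kappa+(\sum_{i>k}\kappa_i)^2\}$. This
can be larger than the randomized complexity by a factor of order $b$, for parameters at
which strongly monotone problems can be solved deterministically without that loss. The
lower bounds hold for arbitrary algorithms. They rest on a Lipschitz continuous version
of binary search, which gives operators that mix only logarithmically many cutting planes
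at each point.
\end{abstract}

\section{Introduction}
Let $X$ be a nonempty closed convex subset of
$\R^n=\R^{n_1}\times\dots\times\R^{n_b}$, and let $F=(F_1,\dots,F_b):X\to\R^n$. We study
the variational inequality (VI)
\begin{equation}\label{VI}
\text{find } x^*\in X:\qquad \la F(x^*),x-x^*\ra\ge0\quad\forall x\in X,
\end{equation}
when one call to the oracle, a \emph{query}, returns one block $F_i(x)$. We assume that
\begin{equation}\label{Lip}
\|F_i(x)-F_i(y)\|\le L_i\|x-y\|\qquad\forall x,y\in X,\quad i=1,\dots,b,
\end{equation}
and that some solution $x^*$ satisfies
\begin{equation}\label{GM}
\la F(x),x-x^*\ra\ge\mu\|x-x^*\|^2\qquad\forall x\in X .
\end{equation}
Following Kotsalis, Lan and Li \cite{KLL}, we speak of a generalized strongly monotone VI
(GSMVI) if $\mu>0$ and of a generalized monotone VI (GMVI) if $\mu=0$. The two conditions
are also known as quasi-strong monotonicity and the Minty condition. For GSMVIs we
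take $L_1\ge\dots\ge L_b\ge\mu$ and write
\[
\kappa_i:=L_i/\mu,\qquad \kappa:=(\tsum_i\kappa_i^2)^{1/2}.
\]
In this introduction, all bounds for GSMVIs omit the factor $\log(1/\epsilon)$.

The operator extrapolation (OE) method of \cite{KLL} solves a GSMVI with $\cO(\kappa)$
evaluations of $F$, that is, $\cO(b\kappa)$ queries. The number of evaluations is optimal
already for strongly monotone operators, so passing to \eqref{GM} costs nothing when $F$
is evaluated in full. The stochastic block version of OE in \cite{KLL} uses
$\cO(b^2\kappa_1)$ queries. For equal $L_i$ this is worse than OE by a factor $\sqrt b$,
and it is left undecided there whether the dependence on $b$ can be improved.

Later work has concentrated on monotone operators. Under \eqref{Lip}, the cyclic method of
Song and Diakonikolas \cite{SD} uses $\cO(b\kappa)$ queries. Variance reduction with
importance sampling \cite{AM} uses $\cO(\sqrt b\sum_i\kappa_i)$ queries, and the randomized
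extrapolated method of Diakonikolas \cite{Dia} uses $\cO((\sum_i\sqrt{\kappa_i})^2)$.
Recently, Nguyen et al.\ \cite{Ngu} obtained separate bounds for each block of a
convex--concave problem. When all blocks interact, their bounds for the coupling term
add up to $\cO(\sqrt b\sum_i\kappa_i)$. Their lower bounds concern linear-span methods and
blocks that interact in disjoint pairs.

Two questions about the class \eqref{Lip}--\eqref{GM} itself do not seem to have been
raised. Firstly, how much can block queries save when only \eqref{GM} is available? In
convex minimization they can save a power of $b$ even if all blocks are alike \cite{Nes}.
Secondly, is randomization needed? Condition \eqref{GM} involves all the blocks of $F$ at
one point, and it gives no monotonicity for the subproblem in a single block. A randomized
method can use \eqref{GM} in expectation at points where it evaluates only one block. A
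deterministic method has no evident way of doing so.

We answer both questions in terms of the quantities
\begin{equation}\label{RD}
\cR:=\big(\tsum_{i=1}^b\kappa_i^{2/3}\big)^{3/2},\qquad
\cD:=\min_{0\le k\le b}\big\{k\kappa+(\tsum_{i>k}\kappa_i)^2\big\}.
\end{equation}
Our contributions are the following.

Firstly, we give a randomized method that uses $\cO(\cR)$ queries and a deterministic
method that uses $\cO(\cD)$ queries. By H\"older's inequality and the monotonicity of
$\ell_p$ norms, $\cR$ is never larger than any of the bounds quoted above. It can be
smaller than all of them by a factor of order $\sqrt b$.

Secondly, we prove that every randomized method needs $\cR$ queries, up to logarithmic
factors, when the blocks are large enough. For blocks with equal sizes and equal constants
we obtain the lower bound $b\min\{\sqrt b\,\kappa_1,n\}$ in every dimension, and it is
attained for $X=\R^n$, both up to logarithmic factors. The right dependence on the number
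of blocks in \cite{KLL} is therefore $b^{3/2}$, which is what one gets by always evaluating
all of $F$. We prove a corresponding lower bound for the residual of GMVIs.

Thirdly, we prove that every deterministic method needs $\cD$ queries in high dimension, up
to logarithmic factors. For example, let
\begin{equation}\label{example}
\kappa_1=4b^2,\qquad \kappa_2=\dots=\kappa_b=4\sqrt b .
\end{equation}
The best of the earlier bounds is of order $b^{5/2}$, while $\cR$ is of order $b^2$ and
$\cD$ is of order $b^3$. For strongly monotone equations with the same constants, the
deterministic sliding method of Kovalev et al.\ \cite{Kov} needs only $\cO(b^2)$ queries.
Hence, with a block oracle, generalized strong monotonicity is polynomially harder than
strong monotonicity for deterministic methods.

The lower bounds are the main part of the paper. The usual chain constructions are not
enough for them. If an operator can return the average of many hidden vectors, then $b$
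queries reveal that average, and a method need not pay $b$ queries for each vector. We build
operators whose value at every point involves only logarithmically many hidden vectors.
This reduces the randomized problem to a form of distributed Gaussian mean estimation, a
subject studied in \cite{ZDJW,BGMNW}. We also use the resisting oracle of \cite{NY} and the
idea of hiding a chain in random directions \cite{WS}. The closest lower bound we know is
that of Basu, Kerger and Molinaro \cite{BKM}, who show by an adversary argument that convex
feasibility requires quadratically many coordinate queries to a separation oracle. Their
separating vectors need not depend continuously on the query point, so no condition number
is involved.

Section~\ref{sec:upper} presents the two methods, and Section~\ref{sec:hard} constructs the
hard operators. The randomized and deterministic lower bounds are proved in
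Sections~\ref{sec:rand} and~\ref{sec:det}. Section~\ref{sec:concl} contains some closing
remarks.

\subsection{Notation and terminology}
Norms are Euclidean unless marked otherwise. We write $[k]=\{1,\dots,k\}$ and
$a_+=\max\{a,0\}$. The projection onto $X$ is $\Pi_X$, and $B(x,r)$ is a closed ball. The
$i$-th block of $x$ is $x^{(i)}$, and $U_i$ embeds $\R^{n_i}$ into $\R^n$. The letters $c$
and $C$ denote positive absolute constants whose values may change.

A method knows $X$, $\mu$, the $L_i$, a point $x_0\in X$ and a bound $R\ge\|x_0-x^*\|$. It
chooses each query $(i,x)$, and its output, as an arbitrary measurable function of the
earlier answers and, if it is randomized, of a random seed. Only queries are counted. An
\emph{$\epsilon$-solution} of a GSMVI is a point $\bar x$ with
$\|\bar x-x^*\|\le\epsilon R$. A randomized method must succeed within its budget with
probability at least $1/2$ on every instance.

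\section{Block methods for GSMVIs}\label{sec:upper}
This section establishes the upper bounds. Neither of the two methods requires $X$ to be a
product set.

\subsection{The anchored block operator extrapolation method}
Algorithm~\ref{alg:rand} keeps an anchor $a^i$ for each block, namely the last point at
which $F_i$ was evaluated. It applies operator extrapolation to the stored values and pulls
the iterate towards the anchors. The table of stored values comes from \cite{SAGA}, and its
combination with extrapolation from \cite{Dia}. The pull is the negative momentum of
\cite{AM}. A pull towards each table entry also appears in \cite{Ngu}, where densely coupled
blocks receive equal shares of a common metric. The bound $\cR$ results from making these
shares unequal.

\begin{algorithm}[H]
\caption{Anchored block operator extrapolation}\label{alg:rand}
\begin{algorithmic}
\STATE Set $p_i=(\kappa_i/\cR)^{2/3}$, $\alpha_i=p_i^2/2$, $\alpha=\sum_i\alpha_i$ and
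$\gamma=1/(4\mu\cR)$.
\STATE Set $y_1=a_1^1=\dots=a_1^b=x_0$. Throughout, $G_t:=\sum_iU_iF_i(a_t^i)$.
\FOR{$t=1,\dots,k$}
\STATE 1. Set $x_t=\Pi_X[(1-\alpha)y_t+\sum_i\alpha_ia_t^i-\gamma G_t]$.
\STATE 2. Draw $i_t$ from the distribution $p$. Set $a_{t+1}^{i_t}=x_t$ and keep the other
anchors.
\STATE 3. Set $y_{t+1}=x_t-\frac{\gamma}{(1-\alpha)p_{i_t}}(G_{t+1}-G_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:randup}
Algorithm~\ref{alg:rand} makes $b+k$ queries, and
$\E\|y_{k+1}-x^*\|^2\le3(1-\frac1{6\cR})^k\|x_0-x^*\|^2$.
\end{theorem}
\begin{proof}
Note that $\alpha\le1/2$, and let
$\Phi_t:=(1-\alpha)\|y_t-x^*\|^2+\sum_i\frac{p_i}2\|a_t^i-x^*\|^2$.
The optimality condition of the projection gives
\begin{align*}
\|x_t-x^*\|^2+2\gamma\la G_t,x_t-x^*\ra
&\le(1-\alpha)(\|y_t-x^*\|^2-\|x_t-y_t\|^2)\\
&\quad+\tsum_i\alpha_i(\|a_t^i-x^*\|^2-\|x_t-a_t^i\|^2).
\end{align*}
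Taking the expectation with respect to $i_t$, we have
\begin{align*}
\E_{i_t}\Phi_{t+1}&=\|x_t-x^*\|^2-2\gamma\la F(x_t)-G_t,x_t-x^*\ra
+\tsum_i(\tfrac{p_i}2-\alpha_i)\|a_t^i-x^*\|^2\\
&\quad+\tsum_i\tfrac{\gamma^2}{(1-\alpha)p_i}\|F_i(x_t)-F_i(a_t^i)\|^2 .
\end{align*}
Since $\gamma^2L_i^2=p_i^3/16$, these two relations, \eqref{Lip} and \eqref{GM} imply
\[
\E_{i_t}\Phi_{t+1}\le\Phi_t-\tfrac1{2\cR}\|x_t-x^*\|^2-(1-\alpha)\|x_t-y_t\|^2
-\tfrac38\tsum_ip_i^2\|x_t-a_t^i\|^2 .
\]
On the other hand,
$\Phi_t\le3\|x_t-x^*\|^2+2(1-\alpha)\|x_t-y_t\|^2+\sum_ip_i\|x_t-a_t^i\|^2$ and
$p_i\ge1/\cR$. Hence $\E_{i_t}\Phi_{t+1}\le(1-\frac1{6\cR})\Phi_t$. It remains to use
$\Phi_1\le\frac32\|x_0-x^*\|^2$ and $\|y_{k+1}-x^*\|^2\le2\Phi_{k+1}$.
\end{proof}

Since $b\le\cR$, Theorem~\ref{thm:randup} and Markov's inequality show that
$\cO(\cR\log(1/\epsilon))$ queries suffice for any $\epsilon\le1/2$.

\subsection{The lazy block method}
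Let $k$ attain the minimum in \eqref{RD}, and put $S=\sum_{i>k}\kappa_i$.
Algorithm~\ref{alg:det} evaluates the first $k$ blocks in every iteration. It evaluates each
of the others only when the iterate has moved far enough, in the spirit of lazy gradient
aggregation \cite{LAG}. Each iteration derives a cut from a step of Tseng's method
\cite{Tse}. As in Haugazeau's method \cite{Hau}, the next iterate is a projection of the
initial point. This makes squared displacements add up, which keeps the re-evaluations rare.

\begin{algorithm}[H]
\caption{One epoch of the lazy block method}\label{alg:det}
\begin{algorithmic}
\STATE Let $z_0\in X$ and $R\ge\|z_0-x^*\|$. Set $t=0$, $X_0=X$ and $\gamma=1/(4\mu\kappa)$.
\STATE For $i>k$ set $r_i^2=R^2/(50\kappa_iS)$ and $a^i=z_0$, and query $F_i(a^i)$.
\WHILE{$\|z_t-z_0\|<R/2$}
\STATE 1. For each $i>k$ with $\|z_t-a^i\|>r_i$, set $a^i=z_t$ and query $F_i(a^i)$.
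\STATE 2. With $\hat F(x):=\sum_{i\le k}U_iF_i(x)+\sum_{i>k}U_iF_i(a^i)$, compute
\[
x_t=\Pi_X[z_t-\gamma\hat F(z_t)],\qquad y_t=x_t-\gamma(\hat F(x_t)-\hat F(z_t)).
\]
\STATE 3. Set $X_{t+1}=\{u\in X_t:\|y_t-u\|^2+R^2/(100\kappa)\le\|z_t-u\|^2\}$.
\STATE 4. If $X_{t+1}=\emptyset$, return $z_0$. Otherwise set $z_{t+1}=\Pi_{X_{t+1}}z_0$ and
increase $t$ by one.
\ENDWHILE
\STATE Return $z_0+\frac R{20}e$, where $e=(z_t-z_0)/\|z_t-z_0\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:detup}
Algorithm~\ref{alg:det} makes at most $52\cD$ queries and returns a point of $X$ within
distance $0.98R$ of $x^*$.
\end{theorem}
\begin{proof}
The inequality in Step 3 is linear in $u$, so the sets $X_t$ are closed, convex and nested.
Therefore
\[
\|z_t-z_s\|^2\le\|z_t-z_0\|^2-\|z_s-z_0\|^2\qquad(s\le t).
\]
Step 3 also gives $\|z_{t+1}-z_t\|^2\ge R^2/(100\kappa)$. It follows that there are at most
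$26\kappa$ iterations, and that block $i>k$ is queried at most
$1+R^2/(4r_i^2)\le14\kappa_iS$ times. The total is at most $52k\kappa+14S^2\le52\cD$.

The output lies in $X$ by convexity. If $\|z_0-x^*\|\le0.9R$, it is within $0.95R$ of $x^*$.
Assume from now on that $\|z_0-x^*\|>0.9R$, so that $\|z_t-x^*\|\ge0.4R$ in every iteration.
We show that $x^*$ is never cut off.

If $k<b$, comparing $k$ with $k+1$ in \eqref{RD} gives
$\kappa\ge\kappa_{k+1}(2S-\kappa_{k+1})\ge\kappa_{k+1}S$. Thus in all cases
$\sum_{i>k}\kappa_i^2\le\kappa$, and
\[
\|\hat F(x_t)-F(x_t)\|^2\le2\tsum_{i>k}L_i^2(r_i^2+\|x_t-z_t\|^2)
\le\mu^2\big(\tfrac{R^2}{25}+2\kappa\|x_t-z_t\|^2\big).
\]
By \eqref{GM} and Young's inequality,
\[
\la\hat F(x_t),x_t-x^*\ra\ge
\tfrac\mu2\big(\|x_t-x^*\|^2-\tfrac{R^2}{25}-2\kappa\|x_t-z_t\|^2\big).
\]
The map $\gamma\hat F$ is $\frac14$-Lipschitz. Expanding $\|y_t-x^*\|^2$ and using the
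optimality condition for $x_t$, we obtain
\begin{align*}
\|y_t-x^*\|^2-\|z_t-x^*\|^2
&\le-\tfrac{15}{16}\|x_t-z_t\|^2-2\gamma\la\hat F(x_t),x_t-x^*\ra\\
&\le-\tfrac7{16}\|x_t-z_t\|^2-\tfrac1{4\kappa}\|x_t-x^*\|^2+\tfrac{R^2}{100\kappa}\\
&\le-\tfrac1{8\kappa}\|z_t-x^*\|^2+\tfrac{R^2}{100\kappa}\le-\tfrac{R^2}{100\kappa}.
\end{align*}
Hence $x^*\in X_t$ for all $t$, and the algorithm ends at its last line. There
$\la x^*-z_0,e\ra\ge\|z_t-z_0\|\ge R/2$, so the squared error of the output is at most
$(1-\frac1{20}+\frac1{400})R^2\le(0.98R)^2$.
\end{proof}

By Theorem~\ref{thm:detup}, restarting Algorithm~\ref{alg:det} gives an $\epsilon$-solution
after $\cO(\cD\log(1/\epsilon))$ queries.

\subsection{Problems of small dimension}\label{sec:cog}
For $X=\R^n$, the classical center of gravity method needs $\cO(bn\log(\kappa/\epsilon))$
queries. We recall the argument. Here $F(x^*)=0$, so
$\mu\|x-x^*\|\le\|F(x)\|\le\mu\kappa\|x-x^*\|$. Consequently the half-space
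$\{u:\la F(x),x-u\ra\ge0\}$ contains $B(x^*,\|x-x^*\|/\kappa)$. Start from $B(x_0,2R)$ and cut
at the center of gravity, which multiplies the volume by at most $1-1/\mathrm e$ \cite{Gru}.
After $\cO(n\log(\kappa/\epsilon))$ cuts the remaining set cannot contain
$B(x^*,\epsilon R/\kappa^2)$. So some iterate is within $\epsilon R/\kappa$ of $x^*$, and the
iterate with the smallest value of $\|F\|$ is an $\epsilon$-solution.

\section{A family of hard GSMVIs}\label{sec:hard}
From now on $X=\R^n$. Let $\ell\ge2$ be an integer and put $N=2^\ell-1$.

\subsection{A continuous binary search}
Given $y\in\R^{N-1}$, we would like to select the index that follows the last large entry of
$y$. This rule is discontinuous, and averaging it over the threshold may involve all the
indices. Instead we favor indices that are divisible by a high power of two.

\begin{lemma}\label{lem:select}
There is a map $w:\R^{N-1}\to\{w\in\R^N_+:\sum_tw_t=1\}$ with the following properties.
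\begin{itemize}
\item[(a)] $w(y)$ has at most $\ell$ nonzero entries, and
$\|w(y)-w(y')\|_1\le64\ell\|y-y'\|_\infty$.
\item[(b)] If $t<N$ and $w_t(y)>0$, then $y_t<1/4$. If $y_{N-1}\ge1/4$, then $w_N(y)=1$.
\item[(c)] $w(y)$ depends only on the numbers $\max\{y_t,1/8\}$. If $y_t\le1/8$ for all
$t\ge j$, where $j\ge1$, then $w(y)$ is supported on $[j]$.
\item[(d)] $w(y)$ can be computed from at most $3\ell$ adaptively chosen suffix maxima
$\max_{r\ge t}y_r$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m_t=16\max_{r\ge t}y_r-3$ for $t\in[N-1]$, and let $m_0=+\infty$ and $m_N=-\infty$. This
sequence is nonincreasing. Put
\[
e_t=\min\{1,\max\{0,m_t,-m_{t-1}\}\},\qquad t\in[N].
\]
Let $t^*$ be the first index with $m_{t^*}\le0$. Then $e_{t^*}=0$, while
$e_t=\min\{1,m_t\}$ for $t<t^*$ and $e_t=\min\{1,-m_{t-1}\}$ for $t>t^*$. Thus $e_t$ is
nonincreasing up to $t^*$ and nondecreasing afterwards. Define
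\[
\theta_j=\min\{e_t:t\in[N],\ 2^j\text{ divides }t\}\quad(0\le j<\ell),\qquad\theta_\ell=1.
\]
Say that $t$ has level $j$ if it is an odd multiple of $2^j$, and in that case set
$w_t=(\theta_{j+1}-e_t)_+$.

Between two indices $t,t'$ of level $j$ there is a multiple $s$ of $2^{j+1}$, and
$\theta_{j+1}\le e_s\le\max\{e_t,e_{t'}\}$. So at most one index of level $j$ has positive
weight, and the total weight of that level is $\theta_{j+1}-\theta_j$. The weights therefore
add up to $\theta_\ell-\theta_0=1$. Each $w_t$ is $32$-Lipschitz for $\|\cdot\|_\infty$, and
$w(y)-w(y')$ has at most $2\ell$ nonzero entries. This proves (a).

If $w_t>0$, then $e_t<1$, that is, $m_t<1$ and $m_{t-1}>-1$. The first inequality gives (b),
and the second gives the statement about the support in (c). The rest of (c) holds because
replacing every $m_t$ by $\max\{m_t,-1\}$ changes no $e_t$.

For (d), find $t^*$ by bisection with $\ell$ suffix maxima. The minimum $\theta_j$ is attained
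at the multiple of $2^j$ nearest to $t^*$ on the left or on the right. Hence two more suffix
maxima give $\theta_j$ and a minimizer. If $\theta_j<\theta_{j+1}$, this minimizer has level
$j$ and carries the weight of that level.
\end{proof}

\subsection{The operators}
Fix $\sigma\ge1$. A \emph{system} is a list $(h,v_1,\dots,v_{N-1})$ of vectors in $\R^n$. It is
\emph{admissible} if
\begin{equation}\label{adm}
\big|\|h\|^2-1\big|\le\tfrac1{50},\qquad\la v_t,h\ra\ge\tfrac9{10},\qquad
\|v_t\|\le3\sigma\qquad(t<N).
\end{equation}
For any system put $v_N=h$, $y(x)=(\la v_t,x\ra)_{t<N}$, $\chi(x)=\min\{1,(3-\|x\|)_+\}$ and
\begin{equation}\label{g}
g(x)=\chi(x)\tsum_{t=1}^Nw_t(y(x))\,v_t .
\end{equation}
Let $\beta_i=\max_{t\le N}\|v_t^{(i)}\|$. If the system is admissible,
Lemma~\ref{lem:select}(a) shows that the $i$-th block of $g$ is Lipschitz with constant
$(1+192\ell\sigma)\beta_i\le200\ell\sigma\beta_i$.

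To obtain the factor $\log(1/\epsilon)$ we nest $M$ systems, distinguished by superscripts.
Let $\rho=1/(200\sigma)$, $o_0=0$ and $o_s=o_{s-1}+\rho^{s-1}h^s$, and define
\begin{equation}\label{F}
F(x)=x-\tsum_{s=1}^M\rho^{s-1}g^s\big((x-o_{s-1})/\rho^{s-1}\big).
\end{equation}

\begin{proposition}\label{prop:hard}
Suppose that the $M$ systems are admissible, and let $x^*=o_M$. Then $F(x^*)=0$,
$\|x^*\|\le1.1$, and \eqref{GM} holds with $\mu=1/2$. Moreover, $F(x)=x$ for $\|x\|\ge3$, and
$F_i$ is Lipschitz with constant $1+200\ell\sigma\max_s\beta_i^s$.
\end{proposition}
\begin{proof}
We use induction on $M$. For $M=0$ the operator is the identity. Let $M\ge1$, drop the
superscript of the first system, and let $F'$ be the operator built from the other systems,
with solution $u$. Then $x^*=h+\rho u$, so $\|x^*-h\|\le1.1\rho$ and $\|x^*\|\le1.1$.

On $B:=B(h,3\rho)$ we have $\chi=1$ and $\la v_{N-1},x\ra\ge0.9-9\sigma\rho>1/4$. Thus $g=h$
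on $B$ by Lemma~\ref{lem:select}(b). Since $F'(z)=z$ for $\|z\|\ge3$, it follows that
\[
F(x)=\rho F'((x-h)/\rho)\quad(x\in B),\qquad F(x)=x-g(x)\quad(x\notin B).
\]
As $F$ is continuous, this gives all the claims except \eqref{GM} for $x\notin B$. (For the
Lipschitz bound, split a segment where it crosses the boundary of $B$.)

For $x\notin B$, the vector $F(x)$ is a convex combination of vectors $x-v$ of three kinds:
$v=0$, which occurs only if $\|x\|>2$; $v=h$; and $v=v_t$ with $t<N$ and $\la v_t,x\ra<1/4$.
Because
\[
2\la x-v,x-x^*\ra=\|x-x^*\|^2+\|x-v\|^2-\|x^*-v\|^2,
\]
it suffices to check that $\|x-v\|\ge\|x^*-v\|$. For the first two kinds this follows from
$\|x^*\|\le1.1$ and $\|x^*-h\|\le1.1\rho$. For the third,
\[
\|x-v_t\|^2-\|x^*-v_t\|^2\ge2\la v_t,x^*\ra-2\la v_t,x\ra-\|x^*\|^2
\ge2(0.9-3.3\sigma\rho)-0.5-1.21>0.\qedhere
\]
\end{proof}

We record how Proposition~\ref{prop:hard} will be used. By scaling and translation, it is
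enough to prove lower bounds for $\mu=1/2$, $x_0=0$ and $R=3/2$. If $\kappa_b\ge4$, then
\eqref{Lip} holds as soon as every system is admissible and satisfies
\begin{equation}\label{fit}
800\ell\sigma\beta_i\le\kappa_i\qquad(i\in[b]).
\end{equation}
The balls $B_s:=B(o_s,\frac34\rho^{s-1})$ are nested and decreasing. The term of index $s+1$
in \eqref{F} is supported in $B(o_s,3\rho^s)\subset B_s$. Hence \emph{outside $B_s$, all terms
of index greater than $s$ vanish}. Finally, for $\epsilon\in(0,1/2]$ we choose
\begin{equation}\label{M}
M=1+\Big\lfloor\frac{\ln(1/(2\epsilon))}{\ln(1/\rho)}\Big\rfloor
\ge\frac{\ln(1/\epsilon)}{2\ln(200\sigma)},
\end{equation}
so that every $\epsilon$-solution lies in $B_M$.

\section{Lower bounds for randomized methods}\label{sec:rand}
We take the vectors $v_t$ to be noisy copies of $h$. About $\sigma^2$ whole copies are needed
to locate $h$, and a query reads one block of at most $\ell$ of them. However, the weights in
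\eqref{g} also carry information, and they are real numbers that depend on all the copies. We
begin by bounding this information.

\subsection{Estimating a mean from maxima}
Let $h,\xi_1,\dots,\xi_{N-1}$ be independent $\mathcal N(0,I/\nu)$ vectors in $\R^\nu$, and let
\begin{equation}\label{gauss}
v_t=h+\sigma\xi_t\qquad(t<N).
\end{equation}
A \emph{probe} specifies a vector $a\in\R^\nu$ and a nonempty set $T\subset[N-1]$. It returns
$\max_{t\in T}\la v_t,a\ra$ and the smallest index that attains this maximum. Such answers
preserve a product structure, as messages do in a communication protocol. The same feature of
maxima is used in \cite{Ker} for a function-value oracle.

\begin{lemma}\label{lem:mean}
If a deterministic procedure makes at most $q\ge1$ adaptive probes and returns $\hat x$ with
$\|\hat x\|\le1$, then
\[
\E\la\hat x,h\ra\le\sqrt{\frac{8q\ln N}{\nu\sigma^2}} .
\]
\end{lemma}
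\begin{proof}
We may assume that exactly $q$ probes are made. Let $\tau$ be the list of answers. We claim
that the $\xi_t$ are independent conditionally on $(h,\tau)$. This is true before the first
probe. Suppose that it is true before a probe $(a,T)$, which is determined by the earlier
answers. The answer $(m,r)$ means that $\la v_r,a\ra=m$, that $\la v_t,a\ra<m$ for $t\in T$
with $t<r$, and that $\la v_t,a\ra\le m$ for $t\in T$ with $t>r$. By Fubini's theorem, the new
conditional law is obtained by conditioning the $r$-th factor on the value of $\la v_r,a\ra$
and each other factor on its own inequality, if any. It is again a product, which proves the
claim.

Let $\zeta_t=\E[\xi_t\mid h,\tau]$, and let $\xi$ and $\zeta$ be the concatenations of the
$\xi_t$ and of the $\zeta_t$. By the claim, $\E\la\zeta_s,\zeta_t\ra=\E\la\xi_s,\xi_t\ra=0$ for
$s\ne t$. The centered Gaussian vector $h-\sigma^{-1}\sum_t\xi_t$ is uncorrelated with every
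$v_t$, hence independent of $\hat x$. Therefore
\begin{equation}\label{corr}
\sigma\,\E\la\hat x,h\ra=\E\la\hat x,\tsum_t\xi_t\ra=\E\la\hat x,\tsum_t\zeta_t\ra
\le(\E\|\zeta\|^2)^{1/2}.
\end{equation}
Let $W=\la\xi,\zeta\ra/\|\zeta\|$, with $W=0$ if $\zeta=0$. Then $\E[W\mid h,\tau]=\|\zeta\|$,
so $\E\|\zeta\|^2\le\E W^2$.

Regard the procedure and $\zeta$ as measurable functions defined on all lists of answers, and
fix $h$. For a fixed sequence $\pi\in[N-1]^q$, run the procedure with its $j$-th probe
$(a_j,T_j)$ answered by $(\la v_{\pi_j},a_j\ra,\pi_j)$. Define $W_\pi$ from the resulting list
in the same way as $W$. These $q$ answers and $W_\pi$ are $q+1$ linear measurements of $\xi$,
each in a direction determined by the preceding ones. Orthonormalizing the directions in order
produces at most $q+1$ independent $\mathcal N(0,1/\nu)$ coordinates, and $W_\pi^2$ is at most
the sum of their squares. Hence $\E\exp(\nu W_\pi^2/4)\le2^{(q+1)/2}\le N^q$.

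When $\pi$ is the sequence of indices actually returned, $W=W_\pi$. Thus
$\E\exp(\nu W^2/4)\le N^{2q}$, and Jensen's inequality gives $\E W^2\le8q\ln N/\nu$. Together
with \eqref{corr}, this proves the lemma.
\end{proof}

\subsection{Lower bounds for GSMVIs}\label{sec:randGS}
Let $k\in[b]$, and let $d\le\min_{i\le k}n_i$ be a positive integer. Put $\nu=kd$, and identify
$\R^\nu$ with the span of the first $d$ coordinates of each of the first $k$ blocks. Let $A$ be
larger than a suitable absolute constant and satisfy $\sqrt k\le A\le\nu$. Set
\begin{equation}\label{par}
\ell=\lceil3\log_2A\rceil,\qquad\sigma^2=10^{-4}A/\ell^2,\qquad
Q=\lfloor c_0kA/\ell^4\rfloor,
\end{equation}
where $c_0$ is a small absolute constant. Then $\sigma\ge1$, and $1\le Q\le N-2$ because
$kA\le A^3$. Draw a system according to \eqref{gauss}, and call it \emph{good} if it is
admissible and $\beta_i\le8\sigma\sqrt{\ell/k}$ for $i\le k$. Note that $\beta_i=0$ for $i>k$.

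The system is good with probability tending to one as $A\to\infty$, uniformly in $k$ and $d$.
Indeed, each of $\|h\|^2$ and $\|\xi_t\|^2$ is within $1/50$ of one except with probability
$2\exp(-cA)$. If $x$ is independent of $\xi_t$ and $\|x\|\le3$, then $\sigma\la\xi_t,x\ra$ is
conditionally Gaussian with variance at most $1/\ell^2$, so
\begin{equation}\label{tail}
\Pb\{|\la v_t-h,x\ra|>1/50\}\le2\exp(-c\ell^2).
\end{equation}
This applies to $x=h$ on the event $\|h\|\le3$. Finally, a given block of $h$ or $\xi_t$ has
norm above $4\sqrt{\ell/k}$ with probability at most
$2^{d/2}\exp(-4d\ell)\le\exp(-3\ell)$. A union bound with $k,N\le2^\ell$ gives the assertion.

\begin{lemma}\label{lem:stage}
Let a deterministic method make $Q$ block queries to the map \eqref{g} of this random system,
at points $x_1,\dots,x_Q$. With probability at least $19/20$, every $x_j$ with $\|x_j\|\le3$
satisfies $\la h,x_j\ra\le1/10$ and $w_N(y(x_j))=0$.
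\end{lemma}
\begin{proof}
A query with $\|x_j\|>3$ has the known answer zero, so we may assume that $\|x_j\|\le3$ for all
$j$. Consider the \emph{truncated run}, in which the $j$-th query is answered by \eqref{g} with
$y_t(x_j)$ replaced by $1/8$ for all $t\ge j$. Until the last paragraph, $x_j$ refers to this
run.

By Lemma~\ref{lem:select}(c), the $j$-th answer depends only on $v_1,\dots,v_j$. So $x_j$ is
independent of $\xi_t$ for $t\ge j$. By \eqref{tail}, the event
\[
\cE=\{|\la v_t-h,x_j\ra|\le1/50\ \text{ for all }j\in[Q]\text{ and }j\le t<N\}
\]
has probability tending to one as $A\to\infty$.

Let $Z=\max_j\la h,x_j\ra$. Let $\hat x$ be the first $x_j$ with $\la v_{Q+1},x_j\ra\ge0.08$, or
zero if there is none. On $\cE$ we have $\la\hat x,h\ra\ge0$, and $\la\hat x,h\ra\ge0.06$ if in
addition $Z>0.1$. Since $\E\|h\|^2=1$, it follows that
\[
\E\la\hat x,h\ra\ge0.06\,\Pb(\cE\cap\{Z>0.1\})-3\sqrt{1-\Pb(\cE)} .
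\]
By Lemma~\ref{lem:select}(d), the weights for one truncated answer can be computed from $3\ell$
probes. By Lemma~\ref{lem:select}(a), a further $d\ell$ probes with singleton sets read the
requested block of all the vectors that have positive weight. So $\hat x$ can be computed from
$Q(3\ell+d\ell+1)\le5Qd\ell$ probes. Lemma~\ref{lem:mean}, applied to the projection of
$\hat x/3$ onto $\R^\nu$, yields
\[
\E\la\hat x,h\ra\le3\sqrt{40Q\ell^2/(k\sigma^2)}\le C\sqrt{c_0}.
\]
For small $c_0$ and large $A$, the event $\cE\cap\{Z\le0.1\}$ therefore has probability at
least $19/20$.

On this event $y_t(x_j)\le0.12<1/8$ for all $t\ge j$. By Lemma~\ref{lem:select}(c) and
induction on $j$, the true run coincides with the truncated run, and $w_N(y(x_j))=0$ for
all $j$.
\end{proof}

\begin{theorem}\label{thm:randlow}
Let $\kappa_b\ge4$ and $\epsilon\in(0,1/2]$. Let $k\in[b]$ and $d=\min_{i\le k}n_i$, and suppose
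that $A:=\min\{\sqrt k\,\kappa_k,kd\}\ge C$. Every randomized method that finds an
$\epsilon$-solution of each GSMVI on $\R^n$ with these constants needs at least
\[
c\,\frac{kA}{\ln^5A}\,\ln\frac1\epsilon
\]
queries.
\end{theorem}
\begin{proof}
Use the parameters \eqref{par} and \eqref{M}. Draw $M$ independent systems, each conditioned on
being good, and let $F$ be given by \eqref{F}. For $i\le k$,
\[
800\ell\sigma\beta_i\le6400\,\ell^{3/2}\sigma^2/\sqrt k\le A/\sqrt k\le\kappa_i .
\]
So \eqref{fit} holds, and $F$ belongs to the class.

Fix the seed of the method. Treat its output as one more query point, repeated indefinitely.
Let $\tau_0=1$, and let $\tau_s\le\infty$ be the index of the first query in $B_s$. These indices
are nondecreasing. Call stage $s$ \emph{short} if $\tau_{s-1}<\infty$ and $\tau_s<\tau_{s-1}+Q$.

Condition on the first $s-1$ systems. They determine $\tau_{s-1}$ and all earlier answers. From
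then on, until a query falls in $B_s$, each answer can be computed from one block of $g^s$ at
the rescaled point $(x-o_{s-1})/\rho^{s-1}$. A query in $B_s$ is rescaled to a point
$z\in B(h^s,3/4)$, and such a point satisfies $\|z\|\le3$ and $\la h^s,z\ra>1/5$. Conditioning
on a good system at most doubles probabilities. So, by Lemma~\ref{lem:stage}, stage $s$ is short
with probability at most $1/10$.

By Markov's inequality, fewer than $M/2$ stages are short with probability at least $4/5$. In
that case $\tau_M>1+MQ/2$. Thus a method with at most $MQ/2$ queries succeeds with probability
at most $1/5$. This remains true after averaging over the seed, and hence for some fixed $F$.
Since $\ln(200\sigma)=\cO(\ell)$, the bound follows from \eqref{M} and \eqref{par}.
\end{proof}

We now specialize Theorem~\ref{thm:randlow} to the two cases announced in the introduction.

\begin{corollary}\label{cor:rand}
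Let $\kappa_b\ge4$ and $\epsilon\in(0,1/2]$.
\begin{itemize}
\item[(a)] If $n_i\ge\kappa_1$ for all $i$ and $\cR\ge C$, then every randomized method needs
at least $c\,\cR\ln(1/\epsilon)/\ln^7\cR$ queries.
\item[(b)] If all $n_i$ are equal, all $\kappa_i$ are equal, and $A:=\min\{\kappa,n\}\ge C$,
then every randomized method needs at least $c\,bA\ln(1/\epsilon)/\ln^5A$ queries.
\end{itemize}
\end{corollary}
\begin{proof}
For (b) take $k=b$. For (a), let $k$ maximize $k^{3/2}\kappa_k$, and let $P\le\cR$ be the
maximum. Then $\kappa_i^{2/3}\le P^{2/3}/i$ for all $i$, so $\cR\le P(1+\ln b)^{3/2}$. In
Theorem~\ref{thm:randlow} we have $A=\sqrt k\,\kappa_k$, $kA=P$ and $P^{1/3}\le A\le\cR$. It
remains to use $b\le\cR$.
\end{proof}

By Corollary~\ref{cor:rand}(a), Algorithm~\ref{alg:rand} is optimal up to a logarithmic factor
that does not depend on $\epsilon$. In case (b) we have $\cR=b\kappa$, and the better of OE and
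the method of Subsection~\ref{sec:cog} is optimal up to a power of $\log\kappa$. For instance,
if the blocks are $n$ scalars and $\kappa_i=4$, then nearly $n^{3/2}$ queries are needed merely
to halve the error.

\subsection{Lower bounds for GMVIs}
For $\mu=0$ the natural goal is a small residual $\|F(\bar x)\|$. The same construction applies
after a modification far from the origin.

\begin{theorem}\label{thm:gmvi}
Let $\mu=0$, $n_i=n/b$ and $L_i=\bar L$ for all $i$. Suppose that $\eta:=\bar LR/\epsilon\ge18$
and $A_0:=\min\{b\eta^2,n\}\ge C$. Every randomized method that finds $\bar x$ with
$\|F(\bar x)\|\le\epsilon$ for each such GMVI on $\R^n$ needs at least $c\,bA_0/\ln^6A_0$
queries.
\end{theorem}
\begin{proof}
Use one random system from Subsection~\ref{sec:randGS} with $k=b$, $d=n/b$ and
$A=c_1A_0/\ln^2A_0$, where $c_1$ is small. Since $A_0\ge b$, we have $\sqrt b\le A\le n$ for
large $A_0$. Condition on the event that the system is good and that the Gram matrix of the
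vectors $v_t/\sigma$, $t<N$, is entrywise within $1/(2\ell)$ of the identity. Each entry
violates this bound with probability at most $C\exp(-cA/\ell^2)$, so the event has probability
at least $1/2$. Let $\lambda=\sigma/\sqrt\ell$, which is at least $2$, and put
\[
\tilde F(x)=x-g(x)+\lambda(x-\Pi_{B(0,1.1)}x)=a(x)x-g(x),\qquad
a(x)=1+\lambda(1-1.1/\|x\|)_+ .
\]
The added term is monotone and $\lambda$-Lipschitz, and it vanishes at $h$. By
Proposition~\ref{prop:hard}, $\tilde F$ defines a GMVI with solution $h$, and its blocks are
Lipschitz with constant $\lambda(2+16\ell\sqrt{A/b})$.

Consider a method with at most $Q-1$ queries, and let $x$ be its output. By
Lemma~\ref{lem:stage}, with probability at least $9/10$ either $\|x\|>3$ or $w_N(y(x))=0$. In
both cases $\la g(x),x\ra\le1/4$, by Lemma~\ref{lem:select}(b), and so
\[
\|\tilde F(x)\|^2\ge a(x)^2\|x\|^2-a(x)/2+\|g(x)\|^2 .
\]
If $\|x\|\ge2$, this is at least $3a(x)^2\ge\lambda^2/2$. If $\|x\|<2$, the first two terms add
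up to at least $-1/2$, and
$\|g(x)\|^2\ge\sigma^2(\|w(y(x))\|^2-\frac1{2\ell})\ge\lambda^2/2$ by
Lemma~\ref{lem:select}(a). Hence $\|\tilde F(x)\|>\lambda/3$.

Finally, let $F(x)=(3\epsilon/\lambda)\tilde F(3x/(2R))$. Its solution has norm at most $R$, and
its blocks are Lipschitz with constant $(\epsilon/R)(9+72\ell\sqrt{A/b})\le\bar L$ if $c_1$ is
small. So at least $Q\ge c\,bA_0/\ln^6A_0$ queries are needed.
\end{proof}

The OE method reaches residual $\epsilon$ for an $L$-Lipschitz GMVI in $\cO((LR/\epsilon)^2)$
iterations \cite{KLL}. With $L=\sqrt b\,\bar L$ this amounts to $\cO(b^2\eta^2)$ queries. By
Theorem~\ref{thm:gmvi}, no block method improves on it by more than logarithmic factors when
$n\ge b\eta^2$.

\section{Lower bounds for deterministic methods}\label{sec:det}
Against a deterministic method, the part of $v_t$ that points towards the solution can be
placed in the blocks that were not queried while $v_t$ had positive weight. That part has norm
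of order one rather than $\sigma$. A block with a small Lipschitz constant can therefore hide
it, and this produces the square in $\cD$.

\begin{theorem}\label{thm:detlow}
Let $\kappa_b\ge4$, $\epsilon\in(0,1/2]$, and $n_i\ge\cD\ge C$ for all $i$. Every deterministic
method that finds an $\epsilon$-solution of each GSMVI on $\R^n$ with these constants needs at
least
\[
c\,\frac{\cD}{\ln^6\cD}\,\ln\frac1\epsilon
\]
queries.
\end{theorem}
\begin{proof}
We first choose the parameters. Let $\ell=\lfloor\log_2\cD\rfloor-1$, so that $2N\le\cD$. Since
$\kappa\ge\sqrt b$, we have $\cD\ge\min_k\{k\sqrt b+(b-k)^2\}\ge b^{3/2}/4$. In particular,
$H:=1+\ln b=\cO(\ell)$. Let $k$ maximize $k\kappa_k^2$. Then $\kappa^2\le Hk\kappa_k^2$.

Let $m$ maximize $m\min\{\kappa,m\kappa_m^2\}$, and let $P$ be the maximum. Every index
$i>P/\kappa$ satisfies $\kappa_i\le\sqrt P/i$. Using the index $\min\{b,\lfloor P/\kappa\rfloor\}$
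in \eqref{RD}, we get $\cD\le P(1+H^2)$. For a small absolute constant $c_1$, set
\[
\sigma^2=\frac{c_1\cD}{m\ell^4},\qquad Q=\Big\lfloor\frac{m\sigma^2}{100\ell}\Big\rfloor .
\]
For large $\cD$ we have $1\le Q<N$, and $1\le\sigma^2\le\cD$ because $m\le(4\cD)^{2/3}$.
Moreover, $\sigma^2\le Cc_1\min\{\kappa,m\kappa_m^2\}/\ell^2$. If $c_1$ is small, then
\begin{equation}\label{detfit}
800\ell\sigma\cdot\frac{\sigma}{\sqrt k}\le\frac{\kappa_k}2,\qquad
800\ell\sigma\cdot\frac2{\sqrt m}\le\frac{\kappa_m}2 .
\end{equation}

Next we show how to answer $Q$ adaptive queries $(i_j,x_j)$ to a map $g$ so that the answers
agree with an admissible system that satisfies \eqref{fit} and $\|x_j-h\|\ge1$ for all $j$.

When the $j$-th query arrives, choose a unit vector $u_j$ supported on the first $k$ blocks as
follows. For $i\le k$, the block $u_j^{(i)}$ has norm $1/\sqrt k$ and is orthogonal to the $i$-th
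blocks of $x_1,\dots,x_j$ and of $u_1,\dots,u_{j-1}$. After the last query, choose
$u_{Q+1},\dots,u_{N-1}$ in the same way, blockwise orthogonal to all the query points. Then
$\la u_t,x_j\ra=0$ for $t\ge j$, so the weights
\[
w^j:=w\big((\sigma\la u_t,x_j\ra)_{t<N}\big)
\]
are known when the $j$-th query arrives. They are supported on $[j]$ by
Lemma~\ref{lem:select}(c). We answer the query with
$\chi(x_j)\sum_{t\le j}w^j_t\,\sigma u_t^{(i_j)}$.

Now choose a unit vector $\tilde h$ supported on the first $m$ blocks, such that each
$\tilde h^{(i)}$, $i\le m$, has norm $1/\sqrt m$ and is orthogonal to the $i$-th blocks of all
the $x_j$ and all the $u_t$. These choices are possible because $n_i\ge Q+N$. For $t<N$ let
$I_t=\{i_j:w^j_t>0\}$, and let $J=\{t:|I_t|>m/2\}$. By Lemma~\ref{lem:select}(a),
$\sum_t|I_t|\le Q\ell$, and hence $|J|\le2Q\ell/m\le\sigma^2/50$. Define
\[
v_t=\sigma u_t+2\tsum_{i\in[m]\setminus I_t}U_i\tilde h^{(i)},\qquad
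h=\tilde h+\sigma^{-1}\tsum_{t\in J}u_t .
\]

This system reproduces the answers. Indeed, $\la v_t,x_j\ra=\sigma\la u_t,x_j\ra$ for all $t<N$
and all $j$, so $w(y(x_j))=w^j$. If $w^j_t>0$, then $i_j\in I_t$, so
$v_t^{(i_j)}=\sigma u_t^{(i_j)}$.

The system is admissible. We have $\|h\|^2=1+|J|/\sigma^2\le1+\frac1{50}$ and
$\|v_t\|\le\sigma+2\le3\sigma$. Furthermore,
\[
\la v_t,h\ra=\mathbf 1_{\{t\in J\}}+2\,|[m]\setminus I_t|/m\ge1
\]
by the definition of $J$. Condition \eqref{fit} follows from \eqref{detfit}, because
\[
\beta_i\le\tfrac\sigma{\sqrt k}\mathbf 1_{\{i\le k\}}+\tfrac2{\sqrt m}\mathbf 1_{\{i\le m\}} .
\]
Finally, $\|x_j-h\|\ge\la h-x_j,\tilde h\ra=1$.

To conclude, let $M$ be given by \eqref{M}, and suppose that a method makes fewer than $MQ$
queries. Append its output as a query, repeating it if necessary, and divide the resulting $MQ$
queries into $M$ consecutive groups of size $Q$. When group $s$ begins, the first $s-1$ systems
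are fixed. Answer this group using the first $s$ terms of the sum in \eqref{F}, and construct the
$s$-th system by applying the procedure above to the rescaled points $(x-o_{s-1})/\rho^{s-1}$.
All queries of group $s$ then lie outside $B_s$, so the later systems do not alter their answers.
The final operator belongs to the class and agrees with every answer. The output lies outside
$B_M$ and is therefore not an $\epsilon$-solution. Since $Q\ge c\,\cD/\ell^5$ and
$\ln(200\sigma)=\cO(\ell)$, the bound follows.
\end{proof}

By Theorem~\ref{thm:detlow}, the lazy block method is optimal among deterministic methods up to a
logarithmic factor. The next result compares the two notions of monotonicity.

\begin{corollary}\label{cor:sep}
Consider the constants \eqref{example} with $b\ge C$, $X=\R^n$, $n_i\ge Cb^3$ and
$\epsilon\in(0,1/2]$. Every deterministic method for GSMVIs needs at least
$c\,b^3\ln(1/\epsilon)/\ln^6b$ queries. In contrast, $\cO(b^2\ln(1/\epsilon))$ queries suffice
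for a randomized method, and also for a deterministic method if $F$ is $\mu$-strongly monotone.
\end{corollary}
\begin{proof}
Here $\kappa$ and $\cR$ are of order $b^2$. Also, $\cD$ is of order $b^3$, as one sees by treating
$k\ge b/2$ and $k<b/2$ separately in \eqref{RD}. The first two claims follow from
Theorems~\ref{thm:detlow} and~\ref{thm:randup}.

For the third we use the following result from \cite[Section 4]{Kov}. Suppose that $F=G+G'$ is
$\mu$-strongly monotone on $\R^n$, that $G$ is monotone and $\Lambda$-Lipschitz, and that $G'$ is
$\Lambda'$-Lipschitz, where $\mu\le\Lambda'\le\Lambda$. Then deterministic extragradient sliding
finds an $\epsilon$-solution with $\cO(\frac{\Lambda}\mu\ln\frac1\epsilon)$ evaluations of $G$ and
$\cO(\frac{\Lambda'}\mu\ln\frac1\epsilon)$ evaluations of $G'$.

In our case $F-U_1F_1$ is $4b\mu$-Lipschitz, so $G(x)=U_1F_1(x)+4b\mu x$ is monotone. We may take
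$\Lambda=(4b^2+4b)\mu$ and $\Lambda'=8b\mu$. An evaluation of $G$ costs one query, and an
evaluation of $G'=F-G$ costs $b-1$ queries.
\end{proof}

The gap in Corollary~\ref{cor:sep} between deterministic and randomized methods is essentially the
largest possible, since $\cD\le b\kappa\le b\cR$.

\section{Concluding remarks}\label{sec:concl}
We have shown that, up to logarithmic factors, the block complexity of high-dimensional GSMVIs is
$\cR\log(1/\epsilon)$ for randomized methods and $\cD\log(1/\epsilon)$ for deterministic ones.
Under generalized monotonicity, block queries thus give a substantial saving only when the blocks
differ from one another. For fixed $L_1,\dots,L_b$ and sufficiently small $\mu$ we have
$\cD=b\kappa$, so in that regime the saving also requires randomization.

The results have some limitations. We have not tried to minimize the powers of the logarithms, and
we do not know whether they can be removed. The analysis is Euclidean and counts only queries:
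Algorithm~\ref{alg:rand} stores $b$ anchors, and Algorithm~\ref{alg:det} projects onto an
intersection of cuts. Finally, the hard operators are not required to be monotone, so our lower
bounds make no claim about the monotone subclass.

\end{document}
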